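# Kernel estimation versus the Bayes filter for large time varying covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A covariance matrix that moves at random can be tracked by kernel smoothing, or by specifying its law of motion and running the Bayes filter. We bound the gain from knowing the true law. A single estimator, an adaptive average of rolling window covariances and zero, is compared with the correctly specified Bayes filter in time-averaged one-step Frobenius risk. The covariance process is assumed bounded, exogenous and driven by independent hidden Markov chains with sector constant $K$, each affecting at most $k$ entries. Reversible chains with non-negative spectrum have $K=0$. The observations are conditionally independent, with four moments and a quadratic Kullback–Leibler bound. We prove that the risk of the estimator is at most a constant times $(1+K)k$ times the Bayes risk, plus a remainder of order $\log(pT)/T$ per non-zero entry. The constant does not depend on the dimension $p$, the sample size $T$, the state spaces, or the speed and roughness of the change. No estimator can improve the order in $K$ or in $k$ by more than a logarithm. The main tool is an exponential inequality for the probability that a hidden Markov process follows a prescribed path.

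## 1 Introduction

Two approaches dominate the econometrics of random structural change. The first gives the parameters a law of motion, such as regime switching (Hamilton, 1989) or a random walk (Primiceri, 2005), and computes the posterior. The second leaves the law unspecified and averages locally in time (Giraitis, Kapetanios and Yates, 2014).

Dendramis, Giraitis and Kapetanios (2017), henceforth DGK, took the second approach to large covariance matrices. For data $y_t=H_tx_t$ with a persistent random scaling matrix $H_t$, they combined kernel weights with the thresholding of Bickel and Levina (2008) and derived consistency rates. Such rates leave the choice between the two approaches open, because they hold over a whole smoothness class. A researcher who knows the true model faces one law, and might do far better under it.

This paper shows that, for a wide class of laws, knowledge of the model is worth only a constant factor and a remainder of nearly parametric order. The class covers bounded exogenous volatility generated by autoregressions, standardised Gaussian random walks, random breaks, persistent regime switching and nonlinear combinations of these. Their parameters may depend on $p$ and $T$ in any way. The factor is controlled by how strongly the hidden dynamics cycle and by how many entries one hidden chain moves. We show that both quantities are needed. We also identify the order of the Bayes risk itself: it is the classical bias–variance trade-off, evaluated along the random path with a slowly varying bandwidth.

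Earlier comparisons with the optimal filter are asymptotic or tied to a model class. Nelson and Foster (1994) and Foster and Nelson (1996) find optimal ARCH and rolling window filters in a diffusion limit; Livieri and Palmari (2026) give a recent local analysis of score-driven filters. Wonham (1965) and Khasminskii and Zeitouni (1996) study the filtering error of finite chains. Moon and Weissman (2008) attain the Bayes risk asymptotically for a fixed ergodic signal on a finite alphabet. The finite sample prediction bounds of Han, Jiang and Wu (2024) grow with the number of hidden states. Adaptive bandwidth rules, such as those of Lepski, Mammen and Spokoiny (1997), Mercurio and Spokoiny (2004) and Giraitis, Kapetanios and Price (2013), are judged against other smoothers or against minimax rates. To our knowledge, no previous result compares one estimator with the Bayes filter in finite samples, uniformly over reversible hidden chains, even when $p=1$.

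Several of our tools are borrowed. The estimator uses exponential weighting with a Markov prior on the candidates (Herbster and Warmuth, 1998; Koolen and de Rooij, 2013), and an influence function of the type introduced by Catoni (2012). The link between filtering error and information goes back to Duncan (1970). The new ingredient is Lemma 4. Its proof adapts the Dirichlet quotient method of backward uniqueness theory (Agmon and Nirenberg, 1967) and then uses analytic interpolation in the manner of Stein (1956).

Our setting differs from that of DGK. We use past data only, and we average the Frobenius loss over time instead of bounding the spectral norm at one date. We do not cover general mixing innovations. The comparison with the Bayes filter also requires exogenous volatility, and is false without this requirement.

## 2 Adaptive Kernel Estimation

We observe zero mean $p$-variate vectors $y_1,\dots,y_T$, $T\ge3$. The letters $C,c$ denote positive absolute constants, which we have not tried to optimise. For a real sequence $\theta=(\theta_1,\dots,\theta_T)$ we write $|\theta|^2=\sum_t\theta_t^2$ and set $\theta_s=0$ for $s\le0$. The path of the $(i,j)$ entry of $\Sigma_t=[\sigma_{ij,t}]$ is denoted by $\sigma_{ij}$.

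We write $(y_t)\in\mathcal D(M)$, $M\ge1$, if $y_t$ is adapted to a filtration $(\mathcal F_t)$ such that

$$E[y_ty_t'\mid\mathcal F_{t-1}]=\Sigma_t,\qquad|\sigma_{ij,t}|\le1,\qquad E[y_{it}^4\mid\mathcal F_{t-1}]\le M.\tag{1}$$

The bound 1 stands for any known bound, after rescaling. This bound and $M$ are the only information about the model that the estimator uses.

**The estimator.** Fix $(i,j)$. Set $z_t=y_{it}y_{jt}$, $J=\lceil\log_2T\rceil$ and $\eta=1/(24M)$. For $l=0,\dots,J$, let $a_t(l)$ be the rolling window average $2^{-l}\sum_{s=t-2^l}^{t-1}z_s$, truncated to $[-1,1]$. One further candidate, $a_t(*)=0$, plays the role of thresholding. Define

$$\hat\sigma_{ij,t}=\sum_lw_t(l)a_t(l),\qquad\hat\Sigma_t=[\hat\sigma_{ij,t}].\tag{2}$$

The initial weights are $w_1(*)=1-1/(2p)$ and $w_1(l)=1/(2p(J+1))$ for $l\ne*$. With $d_t(l)=a_t(l)-\hat\sigma_{ij,t}$, they are updated by

$$g_t(l)=\operatorname{arsinh}\big(\eta(z_t-\hat\sigma_{ij,t})d_t(l)\big)-\tfrac\eta2d_t(l)^2,$$

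$$w_{t+1}(l')=N_t^{-1}\sum_lw_t(l)e^{g_t(l)}\Gamma(l,l'),\qquad N_t=\sum_lw_t(l)e^{g_t(l)}.\tag{3}$$

The transition matrix $\Gamma$ keeps $*$ fixed. It moves $l\ne*$ to each of its neighbours in $\{0,\dots,J\}$ with probability $\gamma_l=2^{-l-2}$, and otherwise leaves $l$ in place. An update takes $O(\log T)$ operations per entry.

**Estimation without a model for the change.** Call a bandwidth sequence $h=(h_t)$ *admissible* if $1\le h_t\le T$ and $|h_{t+1}-h_t|\le1/16$. Let $W_t=\{s\in\mathbb Z:1\le t-s<2h_t\}$, and define

$$V(\theta,h)=\sum_{t=1}^T\frac1{h_t}\Big(1+\sum_{s\in W_t}(\theta_t-\theta_s)^2\Big),\qquad V(\theta)=\inf_{h\text{ admissible}}V(\theta,h).\tag{4}$$

The two terms correspond to the variance and the squared bias of a window of length $h_t$.

**Theorem 1** *Let $(y_t)\in\mathcal D(M)$. For every $(i,j)$ and every non-random admissible $h$,*

$$E|\hat\sigma_{ij}-\sigma_{ij}|^2\le CM\min\big\{EV(\sigma_{ij},h)+\log(pT),\ \ E|\sigma_{ij}|^2+p^{-1}\big\}.\tag{5}$$

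Suppose, in the spirit of DGK, that $E(\sigma_{ij,t}-\sigma_{ij,s})^2=O\big((|t-s|/\min(t,s))^{2\beta}\big)$ with $0<\beta\le1$. The choice $h_t=1+t^{2\beta/(2\beta+1)}/16$ bounds the average squared error of the entry by $O(T^{-2\beta/(2\beta+1)}+\log(pT)/T)$. Thus the exponents $1/3$ and $1/4$ of DGK are obtained, in this loss, without knowledge of $\beta$.

**Comparison with the Bayes filter.** Let $Z_0,\dots,Z_T$ be a Markov chain on an arbitrary state space, all $Z_t$ having the same law $\pi$. Let $P_tu(z)=E[u(Z_t)\mid Z_{t-1}=z]$ act on the complex space $L^2(\pi)$. An operator $L$ satisfies the *sector condition* (Ma and Röckner, 1992) with constant $K\ge0$ if, for all $u$ in its domain,

$$\operatorname{Re}\langle Lu,u\rangle\ge0,\qquad|\operatorname{Im}\langle Lu,u\rangle|\le K\operatorname{Re}\langle Lu,u\rangle.\tag{6}$$

We write $(Z_t)\in\mathcal S(K)$ if there are numbers $\tau_1\ge\dots\ge\tau_T>0$, called the clock, and bounded operators $L_\nu$ satisfying (6), such that $e^{-\tau_tL_\nu}\to P_t$ strongly as $\nu\to\infty$ for every $t$. Lemma 7 provides the following examples.

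- Stationary reversible chains with non-negative spectrum have $K=0$. These include Gaussian AR(1) processes with any root in $[0,1)$, lazy random walks on finite graphs, and break processes that redraw their value with a fixed probability.
- Stationary reversible continuous time processes, sampled at any frequency, have $K=0$. So does the standardised Gaussian random walk $(t+1)^{-1/2}\sum_{s=0}^t\xi_s$, which is an Ornstein–Uhlenbeck process with clock $\tau_t=\log(1+1/t)$.
- Every stationary $n$-state chain whose staying probabilities are at least $3/4$ belongs to $\mathcal S(n)$.
- A vector of independent chains from $\mathcal S(K)$ with a common clock belongs to $\mathcal S(K)$.

No spectral gap or mixing rate is required.

**Assumption 1.** The matrices $\Sigma_t$ lie in a closed convex set $\Theta$ of covariance matrices with entries in $[-1,1]$. Given $\Sigma_1,\dots,\Sigma_T$, the $y_t$ are independent with laws $F_{\Sigma_t}$. The law $F_S$ has mean zero, covariance $S$ and marginal fourth moments at most $M$, and

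$$\operatorname{KL}(F_S\|F_{S'})\le\kappa\|S-S'\|_F^2,\qquad S,S'\in\Theta.\tag{7}$$

By Lemma 8, this holds for $y_t=H_tx_t$ when $\mu I\le\Sigma_t\le I$ for some $\mu>0$, and the $x_t$ are independent of $(H_t)$ and i.i.d. Gaussian, or multivariate Student with more than four degrees of freedom. In these cases $M$ and $\kappa$ do not depend on $p$.

**Assumption 2.** There are finitely many independent chains $(Z^{(u)}_t)\in\mathcal S(K)$ with a common clock, and measurable functions $f_{ij}$, such that $\sigma_{ij,t}=f_{ij}(Z_t^{(u)},u\in U_{ij})$. Each index $u$ belongs to at most $k\ge1$ of the sets $U_{ij}$.

A *rule* is a sequence of matrices $\check\Sigma_t$ that are functions of $y_1,\dots,y_{t-1}$. Its risk is

$$\mathcal R(\check\Sigma)=T^{-1}\sum_{t=1}^TE\|\check\Sigma_t-\Sigma_t\|_F^2.$$

The smallest risk, $\mathcal R^*$, is attained by the Bayes filter $\tilde\Sigma_t=E[\Sigma_t\mid y_1,\dots,y_{t-1}]$. This filter uses all transition laws, the functions $f_{ij}$, the sparsity pattern and the laws $F_S$. With the absolute constant $C_0$ fixed in the proof of Theorem 2, set

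$$\mathcal V=\frac1T\sum_{i,j}E\big(V(\sigma_{ij})-C_0\log T\big)_+,\qquad\delta_T=\frac1T\Big(p+\sum_{i,j}E\min\{|\sigma_{ij}|^2,\log(pT)\}\Big).$$

**Theorem 2** *Under Assumptions 1 and 2, for all $p\ge1$ and $T\ge3$,*

$$\mathcal R^*\le\mathcal R(\hat\Sigma)\le CM(\mathcal V+\delta_T),\tag{8}$$

$$\mathcal V\le C(1+K)(1+\kappa k)\,\mathcal R^*.\tag{9}$$

*In particular,*

$$\mathcal R(\hat\Sigma)\le CM\big\{(1+K)(1+\kappa k)\,\mathcal R^*+\delta_T\big\}.\tag{10}$$

For example, let each row of $H_t$ be a function of its own hidden chain, of any dimension, and let $\Sigma_t$ have a fixed unknown pattern with at most $n_p$ non-zero entries per row. Then $k\le2n_p$ and $\delta_T\le2pn_p\log(pT)/T$. When $n_p$, $K$, $M$ and $\kappa$ are bounded, the factor in (10) is bounded however large $p$ is. Some remainder is unavoidable, since $\mathcal R^*=0$ for a known constant matrix. Whenever $\mathcal V\ge\delta_T$, the bounds (8) and (9) show that the Bayes risk has order $\mathcal V$, up to factors depending on $M,\kappa,K,k$.

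If $\Theta=\{S:\mu I\le S\le I\}$, projecting $\hat\Sigma_t$ onto $\Theta$ makes it positive definite without increasing the loss. On $\Theta$ we have $\|S-S'\|_F\le\|S^{-1}-S'^{-1}\|_F\le\mu^{-2}\|S-S'\|_F$. Hence (10) also holds for estimation of $\Sigma_t^{-1}$, with the additional factor $\mu^{-4}$.

When a common chain moves many entries, $k$ is large. The estimator then still competes with the Bayes filter of every pair of series.

**Corollary 1** *In the model of Lemma 8, let $\Sigma_t$ be any measurable function of a single chain $(Z_t)\in\mathcal S(K)$. For $i\ne j$, let $\mathcal R^*_{ij}$ be the Bayes risk for the $2\times2$ covariance matrix of $(y_{it},y_{jt})$ when only these two series are observed. Then*

$$T^{-1}E|\hat\sigma_{ij}-\sigma_{ij}|^2\le CM\big\{(1+K)\mu^{-2}\mathcal R_{ij}^*+\log(pT)/T\big\}.$$

The next theorem shows that the dependence on $K$ and on $k$ in (10) is, for each separately, optimal up to a logarithm.

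**Theorem 3** *Let $q\ge2$ be an integer and $T=q^2$. Consider either of the cases*

*(a) $p=k=1$ and $K=4q$;*

*(b) $p=k=q$ and $K=0$.*

*For every rule $\check\Sigma$ there is a conditionally Gaussian model satisfying Assumptions 1 and 2, with $M=3$ and $\kappa=8$, in which*

$$\mathcal R(\check\Sigma)\ge c\,\frac q{\log q}\,(\mathcal R^*+\delta_T).$$

Exogeneity is needed as well. Let $p=1$ and $y_t=\Sigma_t^{1/2}x_t$ with i.i.d. standard Gaussian $x_t$. Let $\Sigma_t=1/2+e_t\operatorname{sign}(x_{t-1})/4$ for non-random signs $e_t$. The $\Sigma_t$ are i.i.d., so $K=0$, and $\mathcal R^*\le1/T$. Averaging over $(e_t)$ shows that every rule has risk at least $1/16$ for some choice of signs.

## 3 Exponential inequalities

### 3.1 Exponential inequalities for unbounded variables

The first lemma controls one update of the weights. We state it for vectors, as needed in Theorem 3.

**Lemma 1** *Let $z$ be a random vector with mean $\theta$ such that $E\langle z-\theta,u\rangle^2\le M|u|^2$ for all $u$, where $M\ge1$. Let $\theta$ and finitely many non-random vectors $a(l)$ lie in the unit ball, and let $w$ be a probability vector. Set $\hat\theta=\sum_lw(l)a(l)$, $d(l)=a(l)-\hat\theta$ and*

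$$g(l)=\operatorname{arsinh}\big(\eta\langle z-\hat\theta,d(l)\rangle\big)-\tfrac\eta2|d(l)|^2,\qquad\eta=1/(24M).$$

*Then*

$$E\sum_lw(l)e^{g(l)}\le1,\qquad Eg(l)\ge\tfrac\eta4\big(|\hat\theta-\theta|^2-3|a(l)-\theta|^2\big).\tag{11}$$

**Proof.** We have $e^{\operatorname{arsinh}x}=x+\sqrt{1+x^2}\le1+x+x^2/2$. Since $\operatorname{arsinh}$ is odd, it follows that $\operatorname{arsinh}x\ge x-x^2/2$.

Write $\Delta=\theta-\hat\theta$ and $d=d(l)$, so that $|\Delta|,|d|\le2$. Then $\eta^2E\langle z-\hat\theta,d\rangle^2\le5M\eta^2|d|^2\le\eta|d|^2/4$. Therefore $Ee^{g(l)}\le e^x$ with $x=\eta\langle\Delta,d\rangle-3\eta|d|^2/8$. Here $|x|\le3\eta|d|\le1$ and $x^2\le3\eta|d|^2/8$, so

$$Ee^{g(l)}\le1+x+x^2\le1+\eta\langle\Delta,d(l)\rangle.$$

The first claim follows because $\sum_lw(l)d(l)=0$.

Next, $Eg(l)\ge\eta(\langle\Delta,d\rangle-|d|^2/2-|d|^2/8)$. With $e=a(l)-\theta$ we have $d=\Delta+e$. Hence $\langle\Delta,d\rangle-|d|^2/2=(|\Delta|^2-|e|^2)/2$ and $|d|^2/8\le(|\Delta|^2+|e|^2)/4$. This proves the second claim. □

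### 3.2 Exponential inequalities for products of self-adjoint operators

In this subsection $\langle\cdot,\cdot\rangle$ denotes the real part of the inner product of a Hilbert space, and $X$ is a self-adjoint operator with $\|X\|\le1/2$. For a unit vector $v$ and a self-adjoint $P$ with $0\le P\le I$, define

$$m(v)=\langle v,Xv\rangle,\qquad Q_P(v)=\langle v,(I-P)v\rangle+\|(X-m(v))v\|^2\in[0,2].$$

In the application, $v$ describes a chain that is being forced to follow a given path. The mean $m(v)$ gives a smoothed version of that path, and $1/Q_P(v)$ gives a bandwidth. The next lemma bounds the movement of both by the loss of norm.

**Lemma 2** *Let $|b|\le1/2$ and $B=I+(X-b)^2$. Let $v,v'$ be unit vectors with $Pv=\rho Bv'$, $\rho>0$. Set $\lambda=-\log\rho$, $m=m(v)$, $m'=m(v')$, $Q=Q_P(v)$, $Q'=Q_P(v')$ and $e=v'-v$. Then*

$$Q+(m-b)^2\le8\lambda,\tag{12}$$

$$|m'-m|\le10\|e\|\sqrt Q,\tag{13}$$

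$$Q'-Q\le-\tfrac12\|e\|^2+C\lambda Q.\tag{14}$$

**Proof.** Let $D=I-P$. Note that $I\le B\le2I$, $\rho\le1$ and $\|Dv\|^2\le\langle v,Dv\rangle\le Q$.

*Proof of (12).* Since $I-P^2\ge D$ and $I-B^{-2}\ge(X-b)^2/2$,

$$1-\rho^2=1-\|B^{-1}Pv\|^2\ge\langle v,Dv\rangle+\tfrac12\|(X-b)Pv\|^2.$$

Writing $v=Pv+Dv$ gives $\|(X-b)v\|^2\le2\|(X-b)Pv\|^2+2\langle v,Dv\rangle$. Hence

$$Q+(m-b)^2=\langle v,Dv\rangle+\|(X-b)v\|^2\le4(1-\rho^2)\le8\lambda.$$

*Proof of (13).* Let $\beta=1+(m-b)^2\in[1,2]$. Then

$$\rho v'-\beta^{-1}v=(B^{-1}-\beta^{-1})v-B^{-1}Dv.$$

The function $x\mapsto(1+(x-b)^2)^{-1}$ is 1-Lipschitz. By the spectral theorem, the right side has norm at most $\|(X-m)v\|+\|Dv\|\le2\sqrt Q$. Thus $|\rho-\beta^{-1}|\le2\sqrt Q$ and $\beta^{-1}\|e\|\le4\sqrt Q$. Consequently

$$\|e\|\le8\sqrt Q,\qquad\|(X-m)v'\|\le9\sqrt Q.\tag{15}$$

Now (13) follows from $m'-m=\langle e,(X-m)(v+v')\rangle$.

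*Proof of (14).* Expanding the squares and using $Pv=\rho Bv'$, we get

$$\langle v',Bv'\rangle-\langle v,Bv\rangle=2\langle e,Bv'\rangle-\langle e,Be\rangle,$$

$$\langle v',Pv'\rangle-\langle v,Pv\rangle=2\rho\langle e,Bv'\rangle+\langle e,Pe\rangle.$$

Let $G=D+(X-m)^2$. Then $B-P=G+2(m-b)(X-m)+(m-b)^2$. Moreover $\langle v,Gv\rangle=Q$, $\langle v',Gv'\rangle\ge Q'$ and $B+P\ge I$. Subtracting the two identities therefore yields

$$Q'-Q\le-\|e\|^2+2(1-\rho)\langle e,Bv'\rangle+2|m-b|\,|m'-m|.\tag{16}$$

We have $\langle e,v'\rangle=\|e\|^2/2$ and $\|(B-\beta)v'\|\le2\|(X-m)v'\|$. So, by (15),

$$\langle e,Bv'\rangle\le\|e\|^2+18\|e\|\sqrt Q\le26\|e\|\sqrt Q.$$

Also $0\le1-\rho\le\min(1,\lambda)\le\sqrt\lambda$. By (12) and (13), the right side of (16) is at most $-\|e\|^2+C\|e\|\sqrt{\lambda Q}$. This implies (14). □

**Lemma 3** *There is an absolute constant $c_0>0$ with the following property. Let $0\le P_1\le\dots\le P_T\le I$ be self-adjoint, let $\theta\in[-1,1]^T$, and set $B_t=I+(X-\theta_t/2)^2$. Then*

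$$\|B_T^{-1}P_T\cdots B_1^{-1}P_1\|\le e^{-\Psi(\theta)},\qquad\Psi(\theta):=\big(c_0V(\theta)-\log T\big)_+.\tag{17}$$

**Proof.** Take a unit vector $v_1$ that the product does not annihilate. Define unit vectors $v_{t+1}$ and numbers $\lambda_t\ge0$ by $B_t^{-1}P_tv_t=e^{-\lambda_t}v_{t+1}$. The image of $v_1$ has norm $e^{-\Lambda}$, where $\Lambda=\sum_t\lambda_t\ge0$. It suffices to prove

$$V(\theta)\le C\Lambda',\qquad\Lambda':=\Lambda+\log T.\tag{18}$$

Put $P_{T+1}=P_T$, $b_t=\theta_t/2$, $m_t=m(v_t)$ and $r_t=Q_{P_t}(v_t)+1/T\in[1/T,3]$. By (12),

$$\sum_{t=1}^Tr_t+\sum_{t=1}^T(m_t-b_t)^2\le8\Lambda+1.\tag{19}$$

Since $P_{t+1}\ge P_t$, we have $Q_{P_{t+1}}(v_{t+1})\le Q_{P_t}(v_{t+1})$. Hence (13) and (14) give

$$\log\frac{r_{t+1}}{r_t}\le\frac{r_{t+1}-r_t}{r_t}\le-\frac{(m_{t+1}-m_t)^2}{200\,r_t^2}+C\lambda_t.$$

The terms on the left sum to at least $-\log(3T)$, and their positive parts sum to at most $C\Lambda$. Therefore

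$$\sum_{t=1}^T\frac{(m_{t+1}-m_t)^2}{r_t^2}+\sum_{t=1}^T\Big|\log\frac{r_{t+1}}{r_t}\Big|\le C\Lambda'.\tag{20}$$

We now construct the bandwidth. Let $\bar h_t=1+\min(t,1/r_t)/16$. Then

$$\frac1{\bar h_t}\le16\Big(\frac1t+r_t\Big),\qquad\Big|\log\frac{\bar h_{t+1}}{\bar h_t}\Big|\le\log\frac{t+1}t+\Big|\log\frac{r_{t+1}}{r_t}\Big|.$$

By (19), (20) and Lemma 6, there is an admissible $h\le\bar h$ with $\sum_t1/h_t\le C\Lambda'$.

For $t\ge3$ we have $2h_t\le2+t/8\le t$, so $W_t\subset\{1,\dots,t-1\}$. The Cauchy–Schwarz inequality and Lemma 5(i) give

$$\sum_{s\in W_t}(m_t-m_s)^2\le4h_t^2\sum_{s\in W_t}(m_{s+1}-m_s)^2\le6\sum_{s\in W_t}h_s^2(m_{s+1}-m_s)^2.$$

Also $h_s\le\bar h_s\le4/r_s$. Let $m=(m_1,\dots,m_T)$. The terms $t=1,2$ contribute at most $C$ to $V(m,h)$. Thus Lemma 5(ii) and (20) imply $V(m,h)\le C\Lambda'$. Finally, by Lemma 5(iii) and (19),

$$V(\theta)\le4V(b)\le12V(m)+60|b-m|^2\le C\Lambda'.$$

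This proves (18). □

### 3.3 Exponential inequalities for random scaling

The following inequality says that a path which is hard for kernel smoothing is unlikely to be followed by any process in our class.

**Lemma 4** *Let $(Z_t)\in\mathcal S(K)$, and let $f$ be measurable with values in $[-1,1]$. For every $\theta\in[-1,1]^T$,*

$$E\exp\Big(-\frac14\sum_{t=1}^T(f(Z_t)-\theta_t)^2\Big)\le\exp\Big(-\frac{\Psi(\theta)}{2(1+K)}\Big).\tag{21}$$

**Proof.** The classes $\mathcal S(K)$ increase with $K$, so by continuity we may assume $K>0$. Let $X$ be multiplication by $f/2$ on $L^2(\pi)$, and let $B_t$ be as in Lemma 3. Since $e^{-x}\le(1+x)^{-1}$ for $x\ge0$, the Markov property bounds the left side of (21) by

$$\langle P_1B_1^{-1}\cdots P_TB_T^{-1}1,1\rangle.$$

This expression is continuous under strong convergence of contractions. It therefore suffices to bound its modulus when $P_t=e^{-\tau_tL}$ and $L$ is a bounded operator satisfying (6). Replacing $L$ by $L+\epsilon I$ and letting $\epsilon\downarrow0$, we may also assume that $S=(L+L^*)/2$ is invertible.

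By (6), $L=S^{1/2}(I+\mathrm iA)S^{1/2}$ with $A$ self-adjoint and $\|A\|\le K$. Let $\vartheta=\arctan K$, and define the entire functions

$$L(\zeta)=S^{1/2}(I+A^2)^{1/2}e^{\mathrm i\zeta\arctan A}S^{1/2},$$

$$F(\zeta)=\big\langle e^{-\tau_1L(\zeta)}B_1^{-1}\cdots e^{-\tau_TL(\zeta)}B_T^{-1}1,1\big\rangle.$$

Then $L(1)=L$. For $\zeta=x+\mathrm iy$, the self-adjoint part of $L(\zeta)$ is

$$S^{1/2}(I+A^2)^{1/2}e^{-y\arctan A}\cos(x\arctan A)\,S^{1/2}.$$

It is non-negative on the strip $0\le x\le\pi/(2\vartheta)$. On this strip all factors in $F$ are contractions, so $|F|\le1$.

On the line $x=0$, the operator $L(\zeta)$ is self-adjoint and non-negative. The operators $e^{-\tau_tL(\mathrm iy)}$ then lie between $0$ and $I$ and increase with $t$. Lemma 3, applied to the adjoint of the product, gives $|F(\mathrm iy)|\le e^{-\Psi(\theta)}$ for all real $y$. By Hadamard's three lines theorem,

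$$|F(1)|\le\exp\big(-(1-2\vartheta/\pi)\Psi(\theta)\big).$$

It remains to note that $1-2\vartheta/\pi=(2/\pi)\arctan(1/K)\ge(2/\pi)(1+K^2)^{-1/2}\ge1/(2+2K)$. □

## Proofs of Theorems 1–3

**Proof of Theorem 1.** We drop the indices $i,j$. Suppose that non-random functions $\phi_t:\{*,0,\dots,J\}\to[0,1]$, not identically zero, and numbers $\epsilon_t\ge0$ satisfy

$$\Gamma\phi_{t+1}\ge e^{-\epsilon_t}\phi_t,\qquad t=1,\dots,T.\tag{22}$$

Set $\Phi_t=\sum_lw_t(l)\phi_t(l)\in(0,1]$ and $q_t(l)=w_t(l)\phi_t(l)/\Phi_t$. By (3), (22) and Jensen's inequality,

$$\log\Phi_{t+1}\ge\log\Phi_t-\epsilon_t-\log N_t+\sum_lq_t(l)g_t(l).$$

The quantities $q_t,w_t,a_t,\sigma_t$ are $\mathcal F_{t-1}$-measurable, and $E[z_t^2\mid\mathcal F_{t-1}]\le M$. So Lemma 1 applies conditionally on $\mathcal F_{t-1}$. In particular, $E\log N_t\le0$. Taking expectations and summing over $t$ gives

$$E|\hat\sigma-\sigma|^2\le\frac4\eta\Big(\log\frac1{\Phi_1}+\sum_t\epsilon_t\Big)+3\sum_t\sum_{l:\,\phi_t(l)>0}E(a_t(l)-\sigma_t)^2.\tag{23}$$

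First let $\phi_t$ be the indicator of $*$, with $\epsilon_t=0$. Then $\log(1/\Phi_1)\le1/p$, and (23) gives the second bound in (5).

For the first bound, set $h_{T+1}=h_T$, $x_t=\log_2h_t\in[0,J]$, $\phi_t(*)=0$ and $\phi_t(l)=(1-|l-x_t|)_+$. The values of $\phi_t$ sum to one and are supported on at most two adjacent indices. Hence $\Phi_1=1/(2p(J+1))$.

Let $\phi_t(l)>0$. Then $h_t/2<2^l<2h_t$, and so $1/(8h_t)<\gamma_l<1/(2h_t)$. By admissibility,

$$\max_{l'}|\phi_{t+1}(l')-\phi_t(l')|\le|x_{t+1}-x_t|\le\frac1{15h_t\log2}<\gamma_l.$$

The values of $\phi_t$ at the neighbours of $l$ sum to $1-\phi_t(l)$. Therefore

$$(\Gamma\phi_{t+1})(l)\ge(1-2\gamma_l)\phi_t(l)+\gamma_l(1-\phi_t(l))-\gamma_l=(1-3\gamma_l)\phi_t(l).$$

Since $\gamma_l\le1/4$, we have $1-3\gamma_l\ge e^{-12\gamma_l}$. Thus (22) holds with $\epsilon_t=6/h_t$.

The variables $z_s-\sigma_s$ are martingale differences, and truncation does not increase the error. For the same $l$,

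$$E(a_t(l)-\sigma_t)^2\le\frac2{2^l}\Big(M+\sum_{s=t-2^l}^{t-1}E(\sigma_s-\sigma_t)^2\Big)\le\frac{4M}{h_t}\Big(1+\sum_{s\in W_t}E(\sigma_s-\sigma_t)^2\Big).$$

Substitution in (23) completes the proof. □

**Proof of Theorem 2.** Set $C_0=3/c_0$. On $[-1,1]^T$ the function $V$ is bounded. It is upper semicontinuous, being an infimum of continuous functions, and hence measurable.

*Proof of (8).* Conditionally on $\Sigma=(\Sigma_1,\dots,\Sigma_T)$, condition (1) holds with non-random covariances. Apply Theorem 1 to this conditional law and take the infimum over $h$. This gives

$$E\big[|\hat\sigma_{ij}-\sigma_{ij}|^2\mid\Sigma\big]\le CM\min\{V(\sigma_{ij})+\log(pT),\ |\sigma_{ij}|^2+p^{-1}\}.$$

The minimum is at most

$$(V(\sigma_{ij})-C_0\log T)_++(C_0+1)\min\{|\sigma_{ij}|^2,\log(pT)\}+p^{-1}.$$

Taking expectations and summing over $i,j$ proves (8).

*Proof of (9).* We use two known inequalities.

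The first is the generalised Hölder inequality of Finner (1992). Let $G_1,\dots,G_n\ge0$ be functions of a finite family of independent random elements, each element entering at most $k$ of the functions. Then $E\prod_rG_r^{1/k}\le\prod_r(EG_r)^{1/k}$.

The second is the Donsker–Varadhan inequality: $E_{\mathbb P}G\le\operatorname{KL}(\mathbb P\|\mathbb Q)+\log E_{\mathbb Q}e^G$ for bounded measurable $G$.

For an array $\theta=(\theta_{ij})$ of paths in $[-1,1]^T$, define

$$G(\Sigma,\theta)=\frac1k\sum_{i,j}\Big(\frac{\Psi(\theta_{ij})}{2(1+K)}-\frac14|\sigma_{ij}-\theta_{ij}|^2\Big).$$

By Lemma 7(iv), each $\sigma_{ij,t}$ is a function of a chain in $\mathcal S(K)$. Apply Finner's inequality with the whole paths $Z^{(u)}$ as the independent elements, and then Lemma 4. We obtain

$$Ee^{G(\Sigma,\theta)}\le1\quad\text{for every non-random }\theta.\tag{24}$$

Let $\mathbb P$ be the joint law of $\Sigma$ and $Y=(y_1,\dots,y_T)$. The Bayes filter takes values in $\Theta$, by convexity. Define a second law $\mathbb Q$ under which $\Sigma$ has its original distribution, $Y$ is independent of $\Sigma$, and $y_t$ is drawn recursively from $F_{\tilde\Sigma_t(y_1,\dots,y_{t-1})}$. By the chain rule and (7),

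$$\operatorname{KL}(\mathbb P\|\mathbb Q)=\sum_tE\operatorname{KL}(F_{\Sigma_t}\|F_{\tilde\Sigma_t})\le\kappa T\mathcal R^*.$$

Under $\mathbb Q$ the path $\tilde\Sigma$ is independent of $\Sigma$, so (24) gives $E_{\mathbb Q}e^{G(\Sigma,\tilde\Sigma)}\le1$. Hence $E_{\mathbb P}G(\Sigma,\tilde\Sigma)\le\kappa T\mathcal R^*$, that is,

$$\sum_{i,j}E\Psi(\tilde\sigma_{ij})\le2(1+K)\big(\tfrac14+\kappa k\big)T\mathcal R^*.$$

By Lemma 5(iii),

$$(V(\sigma_{ij})-C_0\log T)_+\le C_0\Psi(\tilde\sigma_{ij})+15|\sigma_{ij}-\tilde\sigma_{ij}|^2.$$

Taking expectations and summing proves (9). Together with (8), this proves (10). □

**Proof of Corollary 1.** The pair $(y_{it},y_{jt})$ satisfies Assumptions 1 and 2 with $k=4$ and $\kappa=1/(2\mu^2)$. By (9), $EV(\sigma_{ij})\le C(1+K)\mu^{-2}T\mathcal R_{ij}^*+C_0\log T$. Now apply Theorem 1 conditionally on $\Sigma$. □

**Proof of Theorem 3.** Let $Z_t$ be a stationary chain on the integers modulo $T$, with uniform marginal law. At each date it is redrawn uniformly with probability $1/q$. Otherwise it moves one step forward in case (a), and stays in place in case (b).

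In case (b) the chain is reversible with non-negative spectrum, so $K=0$. In case (a) its transition operator is normal. It has eigenvalue $1$ on the constants, and its other eigenvalues are of the form $(1-1/q)e^{\mathrm i\omega}$ with $|\omega|\le\pi$. So it equals $e^{-L}$, where $L$ is normal with eigenvalues $0$ and $-\log(1-1/q)-\mathrm i\omega$. This $L$ satisfies (6) with $K=4q$.

For a map $f$ from the states to $\{-1,1\}^p$, let

$$\Sigma_t=\tfrac12I+\varepsilon\operatorname{diag}f(Z_t),\qquad\varepsilon=1/(4\sqrt p),$$

and, given $Z$, let the $y_t$ be independent $N(0,\Sigma_t)$. By Lemma 8 with $\mu=1/4$, the assumptions hold with $M=3$, $\kappa=8$ and $k=p$. Also $\delta_T\le C(\log q)/q$.

*The Bayes risk is small for every $f$.* Run the vector version of (2)–(3), with the scores of Lemma 1, on $z_t=(y_{it}^2-1/2)_{i\le p}$. Take one candidate $a_t(l)=\varepsilon f(l_t)$ for each possible path $l$ of $Z$, take $w_1(l)=P(Z=l)$, and let $\Gamma$ be the identity.

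Condition on $Z=l$, and let $\phi_t$ be the indicator of $l$. The derivation of (23) applies without change, and its last term vanishes. It bounds the conditional total squared error by $(4/\eta)\log(1/P(Z=l))$. So $T\mathcal R^*$ is at most $C$ times the entropy of the path of $Z$.

The path is determined by its starting point, the redraw dates and the redrawn values. Its entropy is therefore at most $\log T+(T/q)\log(eqT)$. Hence $\mathcal R^*\le C(\log q)/q$.

*Every rule has a large risk for some $f$.* Choose the signs $f_i(z)$ independently and uniformly, independently of $Z$. Let $n_t$ be the number of dates $1\le s<t$ with $Z_s=Z_t$. Then $En_t\le1$ in case (a) and $En_t\le q+1$ in case (b). In both cases $P(n_t\le4p)\ge1/2$.

Condition on $Z$ and on all signs except $f_i(Z_t)$. The two resulting laws $\mathbb P_\pm$ of $y_1,\dots,y_{t-1}$ differ in $n_t$ Gaussian coordinates. On $\{n_t\le4p\}$ their divergence is at most $8n_t(2\varepsilon)^2\le8$. The conditional mean squared error of the $(i,i)$ entry is then at least

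$$\varepsilon^2\int\min(d\mathbb P_+,d\mathbb P_-)\ge\tfrac12\varepsilon^2e^{-\operatorname{KL}(\mathbb P_+\|\mathbb P_-)}\ge\tfrac12\varepsilon^2e^{-8},$$

where the first inequality is Lemma 2.6 of Tsybakov (2009). Summing over $i$, the average of $\mathcal R(\check\Sigma)$ over $f$ is at least $e^{-8}/64$. Some $f$ attains this bound, which proves the theorem. □

## 4 Appendix. Auxiliary results

**Lemma 5** *Let $h$ be admissible.*

*(i) If $s\in W_t$ and $s\ge1$, then $7h_t/8\le h_s\le9h_t/8$.*

*(ii) If $\alpha_t\ge0$, with $\alpha_s=0$ for $s\le0$, then $\sum_th_t^{-1}\sum_{s\in W_t}(\alpha_t+\alpha_s)\le5\sum_t\alpha_t$.*

*(iii) For any two sequences, $V(\theta)\le3V(\theta')+15|\theta-\theta'|^2$.*

**Proof.** Part (i) follows from $|h_t-h_s|\le(t-s)/16<h_t/8$.

In (ii), the terms $\alpha_t$ contribute at most $2\sum_t\alpha_t$, because $W_t$ has at most $2h_t$ elements. By (i), a given $s\ge1$ lies in at most $16h_s/7$ windows, and each has weight $1/h_t\le9/(8h_s)$. The total weight of $\alpha_s$ is thus at most $18/7<3$.

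For (iii), set $\alpha_t=(\theta_t-\theta_t')^2$. Then $(\theta_t-\theta_s)^2\le3(\theta'_t-\theta'_s)^2+3(\alpha_t+\alpha_s)$. Apply (ii) and take the infimum over $h$. □

**Lemma 6** *For any $\bar h\in[1,T]^T$ there is an admissible $h\le\bar h$ such that*

$$\sum_{t=1}^T\frac1{h_t}\le2\sum_{t=1}^T\frac1{\bar h_t}+32\sum_{t=1}^{T-1}\Big|\log\frac{\bar h_{t+1}}{\bar h_t}\Big|.$$

**Proof.** The sequence $h_t=\min_s(\bar h_s+|t-s|/16)$ is admissible and at most $\bar h_t$. It equals $\min(h_t^+,h_t^-)$, where $h_t^+$ and $h_t^-$ are the minima over $s\le t$ and $s\ge t$ respectively.

We have $h_1^+=\bar h_1$ and $h_{t+1}^+=\min(\bar h_{t+1},h_t^++1/16)$. Let $\xi_t=\log(\bar h_t/h_t^+)\ge0$, so that $\xi_1=0$. We claim that

$$\frac1{h_{t+1}^+}\le\frac1{\bar h_{t+1}}+16\Big|\log\frac{\bar h_{t+1}}{\bar h_t}\Big|+16(\xi_t-\xi_{t+1}).$$

If $h_{t+1}^+=\bar h_{t+1}$, then $\xi_{t+1}=0$ and the claim is clear. Otherwise $h_{t+1}^+=h_t^++1/16$, and

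$$\frac1{16h_{t+1}^+}\le\log\frac{h_{t+1}^+}{h_t^+}=\log\frac{\bar h_{t+1}}{\bar h_t}+\xi_t-\xi_{t+1}.$$

Sum the claim over $t$, argue symmetrically for $h^-$, and use $1/h_t\le1/h_t^++1/h_t^-$. □

**Lemma 7** *(i) A stationary reversible chain with transition operator $P\ge0$ belongs to $\mathcal S(0)$.*

*(ii) Let a stationary continuous time Markov process have a strongly continuous semigroup $e^{-\tau L}$ on $L^2(\pi)$, where $L$ satisfies (6). When sampled with non-increasing gaps $\tau_t$, it belongs to $\mathcal S(K)$. If it is reversible, one may take $K=0$.*

*(iii) A stationary $n$-state chain with $P(z,z)\ge3/4$ for all $z$ belongs to $\mathcal S(n)$.*

*(iv) A finite vector of independent chains from $\mathcal S(K)$ with a common clock belongs to $\mathcal S(K)$.*

**Proof.** (i) Take $\tau_t=1$ and $L_\nu=-\log((1-1/\nu)P+I/\nu)$.

(ii) Take the Yosida approximations $L_\nu=L(I+L/\nu)^{-1}$. They are bounded, and $e^{-\tau L_\nu}\to e^{-\tau L}$ strongly. With $v=(I+L/\nu)^{-1}u$ we have $\langle L_\nu u,u\rangle=\langle Lv,v\rangle+\|Lv\|^2/\nu$, so (6) is preserved. In the reversible case $L$ is self-adjoint and non-negative.

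(iii) Let $D=I-P$. Then

$$\langle Du,u\rangle=\sum_{z\ne z'}\pi(z)P(z,z')(u(z)-u(z'))\overline{u(z)}.$$

By stationarity, the flow $\pi(z)P(z,z')$ is a non-negative combination of simple cycles of lengths $\ell\le n$. By the discrete Fourier transform, the contribution of one cycle is a non-negative combination of the numbers $1-e^{2\pi\mathrm ij/\ell}$. Since $\cot(\pi/\ell)\le n/\pi$, the operator $D$ satisfies (6) with constant $n/\pi$.

The matrix $I-4D$ is a transition matrix that preserves $\pi$, and hence a contraction. This gives $\|D\|\le1/2$ and $\|Dv\|^2\le\frac12\operatorname{Re}\langle Dv,v\rangle$. Now $P=e^{-L}$ with $L=\int_0^1D(I-sD)^{-1}ds$. For $v=(I-sD)^{-1}u$,

$$\langle D(I-sD)^{-1}u,u\rangle=\langle Dv,v\rangle-s\|Dv\|^2.$$

Therefore $L$ satisfies (6) with constant $2n/\pi\le n$.

(iv) The transition operators are tensor products. On the tensor product space, take the sum of the operators $L_\nu^{(u)}$, each acting on its own factor. These operators commute, and (6) is preserved under tensoring with an identity and under sums. □

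**Lemma 8** *Let $y_t=H_tx_t$ and $x_t=\sqrt{\omega_t}\,\xi_t$. Suppose that the $\xi_t$ are i.i.d. $N(0,\Sigma^{(x)})$, that the $\omega_t>0$ are i.i.d. with $E\omega_t=1$ and $E\omega_t^2<\infty$, and that the sequences $(H_t)$, $(\xi_t)$, $(\omega_t)$ are independent. If $\Sigma_t=H_t\Sigma^{(x)}H_t'$ lies in $\Theta=\{S:\mu I\le S\le I\}$, $\mu>0$, then Assumption 1 holds with $M=3E\omega_t^2$ and $\kappa=1/(2\mu^2)$.*

**Proof.** Given $(H_t)$, the $y_t$ are independent with laws $F_{\Sigma_t}$, where $F_S$ is the mixture of $N(0,\omega S)$ over $\omega$. These laws depend on $(H_t)$ only through $(\Sigma_t)$, and the moment conditions are immediate.

By convexity and scale invariance, $\operatorname{KL}(F_S\|F_{S'})\le\operatorname{KL}(N(0,S)\|N(0,S'))$. Adding the reverse Gaussian divergence bounds this by

$$\tfrac12\operatorname{tr}\big((S'^{-1}-S^{-1})(S-S')\big)\le\frac1{2\mu^2}\|S-S'\|_F^2.\qquad\square$$
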